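# Undetectable departures from independence in functional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joint tests for the functional linear model check that the regression is linear and that the error is independent of the predictor. We ask which alternatives such a test can detect at all. An alternative is called masked if, at every sample size, no test has power against it exceeding its size, even when the law of the predictor is known. Nonlinearity is essentially never masked, but dependence of the error can be. For Itô semimartingale predictors with positive volatility, with or without jumps, we determine all masked alternatives that have conditional densities. Masked dependence exists if and only if the quadratic variation is random. In particular, a heteroscedastic alternative used in the simulations of Lai, Zhang and Wang is masked. For continuous predictors and slopes of norm at most $R$, we show that this kind of heteroscedasticity has the sharp detection rate $n^{-1/2}+(R/n^2)^{2/5}$.

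**Keywords** Functional linear model · Heteroscedasticity · Independence test · Stable convergence · Testability · Young measure

## 1 Introduction

A basic task in functional data analysis is to relate a scalar response $Y$ to a random curve $X\in\mathcal H=L^2([0,1])$ through a model

$$Y=m(X)+\varepsilon. \tag{1}$$

Much of the inference for (1) takes $m$ to be linear and $\varepsilon$ to be independent of $X$. Tests of linearity were given by García-Portugués et al. (2014) and Cuesta-Albertos et al. (2019), among others. Following the Euclidean work of Sen and Sen (2014), Lai et al. (2020) used the distance covariance between curves and residuals to test

$$H_0:\ Y=\langle X,\beta\rangle+\varepsilon\ \text{ for some }\beta\in\mathcal H,\ \text{ with }\varepsilon\perp X. \tag{2}$$

In their simulations the power sometimes fell when both assumptions failed, and they suggested that one kind of departure may mask another. We ask when masking is complete: against which alternatives does no valid test of (2) have any power?

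Several lines of work bear on this question. Testability has abstract descriptions in terms of closures of the null hypothesis; see Kraft (1955), Hoeffding and Wolfowitz (1958), Bertanha and Moreira (2020), Larsson et al. (2026) and Boeken et al. (2026). These do not identify the closure of (2). Shah and Peters (2020) showed that conditional independence cannot be tested against any alternative. Lundborg et al. (2022), the work closest to ours, proved the same for Gaussian functional data when the law of the conditioning curve is known. Müller et al. (2025) derived distribution-free limits to model falsification from interpolation. In nonparametric regression on a fixed grid, Wang et al. (2008) and Kotekal and Kundu (2023) quantified how a rough mean obstructs inference on the variance.

Unlike conditional independence, hypothesis (2) turns out to be testable against some alternatives and untestable against others. To our knowledge the boundary has not been described before. Our results are the following.

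(i) For any predictor, a masked regression function is a limit of affine functionals. Under a moment condition, heteroscedasticity can be masked if and only if certain operators fail to be compact.

(ii) For Itô semimartingales we list the masked laws explicitly. A single sequence of tests, valid at every sample size, is consistent against all laws outside the list.

(iii) The list includes the alternative $\varepsilon\mid X\sim N(0,\tau^2+\eta\|X\|^2)$ with $X$ a geometric Brownian motion. This is scenario S9 in Example 1 of Lai et al. (2020).

(iv) We find the sharp detection rate when the norm of the slope is bounded.

Section 2 states the results, Sect. 3 works out three examples, and Sect. 4 discusses their scope. The proofs are in the Appendix.

## 2 Masked alternatives and detection rates

We treat general predictors first, then semimartingales, and finally slopes of bounded norm. The norm of $\mathcal H$ is $\|\cdot\|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

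### 2.1 General predictors

Let $\mu$ be a law on $\mathcal H$. Let $\mathcal P(\mu)$ be the set of laws of $(X,Y)$ with $X\sim\mu$, and let $\mathcal P_0(\mu)$ be the subset satisfying (2). The law of $\varepsilon$ is arbitrary, so it absorbs an intercept. A bar over a set of laws denotes its weak closure. Let $\mathcal A$ be the space of affine functionals $c+\langle\cdot,\beta\rangle$, and let $\overline{\mathcal A}$ be its closure under convergence in $\mu$-probability.

A test is a measurable function $\phi$ of $n$ i.i.d. observations with values in $[0,1]$. This covers bootstrap tests and tests that see the curves only on a grid.

**Definition 1** A law $Q\in\mathcal P(\mu)$ is *masked* if $\mathrm E_Q\phi\le\sup_{P\in\mathcal P_0(\mu)}\mathrm E_P\phi$ for every $n$ and every test $\phi$.

Fix a convergence-determining sequence of continuous functions $\varphi_j:\mathcal H\times\mathbb R\to[-1,1]$; one exists on every separable metric space. Then
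$$d(P,Q)=\Big\{\sum_{j\ge1}2^{-j}\Big(\int\varphi_j\,d(P-Q)\Big)^2\Big\}^{1/2}$$
metrizes weak convergence. For a set $\mathcal N$ of laws, a level $\alpha\in(0,1)$ and the empirical measure $\mathbb P_n$, put

$$\phi_n^{\mathcal N}=1\{d(\mathbb P_n,\mathcal N)>(n\alpha)^{-1/2}\}. \tag{3}$$

**Theorem 1**

(a) *The test (3) has level $\alpha$ on $\mathcal N$ for every $n$, and its power tends to one at every $Q\notin\overline{\mathcal N}$. In particular, masked laws belong to $\overline{\mathcal P_0(\mu)}$.*

(b) *If $Q\in\overline{\mathcal P_0(\mu)}$ and $Y$ has a conditional Lebesgue density given $X$, then $Q$ is masked.*

**Remark 1** Part (a) is the classical minimum distance argument (Hoeffding and Wolfowitz 1958). The role of Theorem 1 is to reduce our question to the computation of $\overline{\mathcal P_0(\mu)}$.

Fixing $\mu$ strengthens the negative results. Some restriction on $\mu$ is also needed for positive ones, by the resampling argument in Müller et al. (2025). Indeed, if sampled curves are linearly independent, the empirical law of $N$ draws from $Q$ satisfies (2) with $\varepsilon=0$. Moreover, $n$ draws from this random law are within $n^2/(2N)$ of $Q^{\otimes n}$ in total variation.

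Part of the next theorem uses a moment condition.

**C1:** $\mathcal A\subset L^4(\mu)$, and $\|f\|_4\le C_1\|f\|_2$ for all $f\in\mathcal A$.

Under C1, let $\mathcal L$ be the closure in $L^2(\mu)$ of the centered elements of $\mathcal A$. For a bounded function $w$ of $X$ with $\mathrm Ew=0$, define a self-adjoint operator $B_w$ on $\mathcal L$ by $\langle B_wf,g\rangle_{\mathcal L}=\mathrm E(wfg)$.

**Theorem 2**

(a) *For any $\mu$, if $Q$ is masked and $\mathrm E_Q|Y|<\infty$, then $\mathrm E_Q(Y\mid X)\in\overline{\mathcal A}$.*

(b) *Suppose that C1 holds. Then $\mathrm{var}(Y\mid X)$ is constant under every masked law with $\mathrm EY^2<\infty$ if and only if every $B_w$ is compact.*

(c) *Let $\mathcal N$ be the union of the sets $\mathcal P_0(\mu')$ over all Gaussian laws $\mu'$. Under any $Q\in\overline{\mathcal N}\cap\mathcal P(\mu)$ we have $Y=f(X)+\varepsilon$ with $f\in\overline{\mathcal A}$ and $\varepsilon\perp X$.*

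**Remark 2** By (a), no error distribution can completely hide a regression function that lies outside $\overline{\mathcal A}$.

To illustrate (b), let $X$ have independent principal component scores with bounded kurtosis. Then $B_w$ has finite rank when $w$ depends on finitely many scores, and $\|B_w\|\le C_1^2\|w\|_2$. Hence all $B_w$ are compact.

In contrast, let $X=SG$, where $G$ is centered Gaussian of infinite rank, and $S>0$ is nonconstant, independent of $G$ and in $L^4$. Then $S$ is a function of $X$, and $B_w$ is a nonzero multiple of the identity for a suitable $w=w(S)$.

### 2.2 Semimartingale predictors

On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathrm P)$, let $W$ be an $(\mathcal F_t)$-Brownian motion. Let $\mathfrak p$ be an $(\mathcal F_t)$-Poisson random measure with $\sigma$-finite intensity $dt\,\lambda(dz)$ and compensated version $\tilde{\mathfrak p}$. Assume the following condition.

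**C2:** For a function $\gamma\ge0$ with $\int(\gamma^2\wedge1)\,d\lambda<\infty$,
$$X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int_{\gamma\le1}\chi\,d\tilde{\mathfrak p}+\int_0^t\!\!\int_{\gamma>1}\chi\,d\mathfrak p,$$
where $X_0$ is $\mathcal F_0$-measurable and

(a) $b$ is progressively measurable, with $\int_0^1b_t^2dt<\infty$ a.s.;

(b) $\sigma$ is adapted and càdlàg, and for each fixed $t$ we have $\sigma_t=\sigma_{t-}>0$ a.s.;

(c) $\chi$ is predictable, with $|\chi(t,z)|\le\Gamma_{t-}\gamma(z)$ for an adapted càdlàg process $\Gamma$.

This covers diffusions and jump diffusions with positive stochastic volatility, and all Lévy processes with a Gaussian part. No moments are required. Write $[X]_t=\int_0^t\sigma_s^2ds+\sum_{s\le t}(\Delta X_s)^2$ for the quadratic variation.

Let $\kappa=(\kappa_t)_{t\in[0,1]}$ be a measurable family of laws on $\mathbb R$, and let $\nu$ be a finite measure on $[0,1]$. Call the pair $(\kappa,\nu)$ *admissible* if each $\kappa_t$ has mean zero and finite variance $v(t)$, and

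$$\nu(dt)\ge v(t)\,dt. \tag{4}$$

For such a pair define, on an extension of the space,

$$\Xi(\kappa,\nu)=\Big(\int_{[0,1]}\sigma_t^2\,\nu(dt)\Big)^{1/2}Z+\sum_{t:\,\Delta X_t\ne0}\zeta_t\,\Delta X_t . \tag{5}$$

Here, given $\mathcal F$, the variables $Z\sim N(0,1)$ and $\zeta_t\sim\kappa_t$ are independent. The series converges conditionally in $L^2$, because C2(c) and (4) give $\sum_t v(t)(\Delta X_t)^2<\infty$ a.s.

**Theorem 3** *Suppose that C2 holds. Then $\overline{\mathcal P_0(\mu)}$ consists exactly of the laws of $(X,Y)$ with*

$$Y=aX_0+\int_0^1h\,dX+\Xi(\kappa,\nu)+\varepsilon, \tag{6}$$

*where $a\in\mathbb R$, $h\in\mathcal H$, the pair $(\kappa,\nu)$ is admissible, and $\varepsilon$ is independent of everything else. Hence a law with conditional densities is masked if and only if it has the form (6).*

**Remark 3** For continuous $X$, the masked error is an independent variable plus a conditionally Gaussian one. The variance of the latter is an arbitrary nonnegative mixture of the spot variances. Jumps add random coefficients, but by (4) they always bring a Gaussian term with them.

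The phenomenon does not require rough curves. If $T$ is a bounded injective operator, such as repeated integration, then $TX$ generates the same $\sigma$-field and the same space $\overline{\mathcal A}$ as $X$. It therefore has the same list (6).

**Corollary 1** *Suppose that C2 holds. Every masked law has the form (1) with $\varepsilon\perp X$ if and only if the process $[X]$ is deterministic.*

The list does not grow when the coefficients of a continuous predictor are unknown but range over a compact class.

**Corollary 2** *Consider a family of processes satisfying C2 on one filtered space with the same $W$. Assume that each has $\chi=0$, nonrandom $X_0$ and $\inf_t\mathrm E\sigma_t^2>0$. Assume also that the triples $(X_0,b,\sigma)$ form a compact subset of the space with norm $|X_0|+\sup_t(\|b_t\|_2+\|\sigma_t\|_2)$. If $\mathcal M$ is the set of their laws, then*
$$\overline{\textstyle\bigcup_{\mu\in\mathcal M}\mathcal P_0(\mu)}=\textstyle\bigcup_{\mu\in\mathcal M}\overline{\mathcal P_0(\mu)} .$$

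By the Arzelà–Ascoli theorem and Gronwall's inequality, an example is the nonparametric family $dX=b(X)dt+\sigma(X)dW$, where $b,\sigma$ are $L$-Lipschitz, $\sigma\ge1/L$, and $|X_0|,|b(0)|,\sigma(0)\le L$. For such a family, the test (3) is valid without knowledge of $\mu$ and is consistent against every law outside (6).

A central role is played by the laws

$$Q_{\beta,\eta}:\quad Y\mid X\sim N\big(\langle X,\beta\rangle,\ \tau^2+\eta[X]_1\big), \tag{7}$$

where $\tau>0$ is fixed from now on. They arise from $\kappa_t=N(0,\eta)$ and $\nu=\eta\,dt$, so they are masked. They violate (2) whenever $\eta>0$ and $[X]_1$ is random.

Reproducing kernel formulations of the linear model allow limits of linear functionals as regression functions (see Berrendero et al. 2024). For this larger null hypothesis, even pointwise asymptotic validity rules out consistency.

**Corollary 3** *Suppose that C2 holds. Let $P_h$ be the law with $Y\mid X\sim N(\int h\,dX,\tau^2)$. If $\limsup_n\mathrm E_{P_h}\phi_n\le\alpha$ for each $h\in\mathcal H$, then for each $\alpha'>\alpha$ there are $\beta\in\mathcal H$ and $\eta>0$ with $\limsup_n\mathrm E_{Q_{\beta,\eta}}\phi_n\le\alpha'$.*

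### 2.3 Slopes of bounded norm

Masking uses slopes of large norm, and we now determine how large. Let $\mathcal P_0(\mu;R,M)$ be the set of null laws with $\|\beta\|\le R$ and $\mathrm EY^4\le M$.

**C3:** Condition C2 holds with $\chi=0$, $\ \mathrm EX_0^4+\sup_t\mathrm E(b_t^4+\sigma_t^4)<\infty$, and $[X]_1$ is not a.s. constant.

**Theorem 4** *Suppose that C3 holds. Fix $\beta_0\in\mathcal H$ and a constant $M$ that is sufficiently large in terms of $\mu,\beta_0,\tau$. Let $R_n\ge1+2\|\beta_0\|$, let $0<\eta_n\le1$, and put*
$$\rho_n=n^{-1/2}+(R_n/n^2)^{2/5}.$$

(a) *If $\eta_n/\rho_n\to0$, then any tests of level $\alpha$ on $\mathcal P_0(\mu;R_n,M)$ have power at most $\alpha+o(1)$ at $Q_{\beta_0,\eta_n}$.*

(b) *There are tests of level $\alpha$ on $\mathcal P_0(\mu;R_n,M)$, for every $n\ge2$, whose power at $Q_{\beta_0,\eta_n}$ tends to one whenever $\eta_n/\rho_n\to\infty$.*

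**Remark 4** The parametric rate persists up to $R_n\asymp n^{3/4}$. A fixed $\eta$ is detectable if $R_n/n^2\to0$, and undetectable if $R_n/n^2\to\infty$. The test in (b) is based on the explicit U-statistic (13).

## 3 Examples

The first two examples revisit the design of Lai et al. (2020, Example 1), in which $\varepsilon\mid X\sim N(0,\tau^2+\eta\|X\|^2)$.

**Example 1** In their scenarios S1–S8 the predictor is Gaussian. By Theorems 1 and 2(c), these alternatives are consistently detected by a test that is valid for all slopes, all error laws and all Gaussian predictors.

**Example 2** Scenario S9 is specified as $X_t=2e^{W_t}$. Then $dX=\frac12X\,dt+X\,dW$, and so
$$[X]_1=\int_0^1X_t^2\,dt=\|X\|^2 .$$
The alternative is thus exactly (7), and it is masked for every $\eta$. Explicitly, take independent $N(0,\tau^2)$ errors and the slopes
$$\beta_k(t)=\beta(t)-\sqrt{2\eta}\,\pi k\cos(\pi kt).$$
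Apply (8), (10) and Lemma 3 below with $g_k(t)=\sqrt{2\eta}\sin(\pi kt)$. It follows that the rejection probability of any test under these null laws converges to its power.

For $n=50$ and $\eta=0.05$, Table 2 of Lai et al. reports powers 0.633 and 0.641 at nominal level 0.05. Those figures are Monte Carlo estimates from discretized curves. Their continuous-time counterparts are lower bounds for the sizes of the two tests over (2).

For the same predictor, the variance function $\tau^2+\eta X_{1/2}^2$ is masked, with $\nu=\eta\delta_{1/2}$. The variance function $\tau^2+\eta\int X_t\,dt$ is not. Otherwise it would equal $c+\int X^2d\nu$ a.s., and hence on all positive continuous paths starting at 2. Comparing powers of $u$ on the paths $2+ut$ would give $\eta=0$.

**Example 3** Let $X=W+N$ with $N$ a Poisson process, and let $Y\mid X\sim N(\langle X,\beta\rangle,\tau^2+\eta N_1)$. This law is masked if and only if $\eta\le\tau^2$. For sufficiency take $\kappa_t=N(0,\eta)$ and $\nu=\tau^2dt$. For necessity, the conditional variance in (6) is
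$$\mathrm{var}(\varepsilon)+\nu[0,1]+\sum_tv(t)\Delta N_t .$$
The event $N_1=0$ gives $\nu[0,1]\le\tau^2$, and the event $N_1=1$ then gives $v=\eta$ a.e. Now (4) yields $\eta\le\tau^2$.

## 4 Discussion

The two parts of (2) differ in kind. Given the law of the predictor, linearity can always be checked, up to closure. Whether independence can be checked depends on the predictor, because a rapidly oscillating slope produces noise whose distribution depends on the curve.

These results do not contradict consistency statements for a fixed slope in $\mathcal H$, such as those of Lai et al. (2020). They show that, when the quadratic variation is random, the level of an omnibus consistent test cannot hold uniformly in the slope. A rejection in the direction (6) is then evidence against independence only in combination with a restriction on the slope.

We do not propose (3) as a practical algorithm, and the test in Theorem 4(b) uses $\mu$. We have not determined the rate for unknown $\mu$, or the list of masked laws for pure jump predictors.

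## Appendix: technical proofs

Markov kernels $K_k$ from a probability space to $\mathbb R^d$ converge *stably* to $K$ if
$$\mathrm E\int f(\omega,y)K_k(\omega,dy)\to\mathrm E\int f(\omega,y)K(\omega,dy)$$
for all bounded measurable $f$ that are continuous in $y$. It suffices to check $f=V(\omega)e^{iu^\top y}$ for $V$ in a set with dense span in $L^1$ (Jacod and Mémin 1981; Häusler and Luschgy 2015, Chaps. 2–3). In particular, weak convergence in $\mathcal P(\mu)$ is the same as stable convergence of the conditional laws.

We write $Q_x$ for the conditional law of $Y$ given $X=x$. We write $Q*F$ for the law obtained by adding to $Y$ an independent variable with law $F$.

**Proof of Theorem 1** (a) For every $P$ we have $\mathrm E_Pd^2(\mathbb P_n,P)\le1/n$. Markov's inequality gives the level. Under $Q\notin\overline{\mathcal N}$, we have $d(\mathbb P_n,\mathcal N)\to d(Q,\mathcal N)>0$ in probability.

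(b) Let $P_k\to Q$ weakly in $\mathcal P(\mu)$. The $n$-fold products converge weakly with the fixed marginal $\mu^{\otimes n}$, hence stably. Convolving a test with a Gaussian density in the responses makes it continuous in them. Therefore

$$\mathrm E_{P_k*N(0,s^2)}\phi\to\mathrm E_{Q*N(0,s^2)}\phi\qquad\text{for all }s>0\text{ and all tests }\phi. \tag{8}$$

If $P_k$ is a null law, so is $P_k*N(0,s^2)$. Thus $Q*N(0,s^2)$ is masked. When $Q$ has conditional densities, this law tends to $Q$ in total variation as $s\to0$. □

**Lemma 1** *Let $P_k\in\mathcal P_0(\mu_k)$ converge weakly to $Q$. Then $Q=K*F$, where $F$ is a law on $\mathbb R$ and $K$ is a subsequential limit of the laws of $(X^k,f_k(X^k))$, with $X^k\sim\mu_k$ and $f_k$ affine.*

*Proof* Write the response as $Y_k=f_k(X^k)+\varepsilon_k$, where $\varepsilon_k$ has median zero. By independence,
$$\mathrm P(|f_k(X^k)|>t)\le2\,\mathrm P(|Y_k|>t).$$
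So $f_k(X^k)$ is tight, and then so is $\varepsilon_k$. Pass to a subsequence along which the two independent parts converge in law. □

Let $\mathcal K$ be the weak closure of the set of laws of $(X,f(X))$, with $X\sim\mu$ and $f\in\mathcal A$. It contains these laws for $f\in\overline{\mathcal A}$ as well. Lemma 1 and the continuity of convolution give

$$\overline{\mathcal P_0(\mu)}=\{K*F:\ K\in\mathcal K,\ F\text{ a law on }\mathbb R\}. \tag{9}$$

**Proof of Theorem 2** (a) We use a device from Aldous (1981). The set $\mathcal K$ is invariant under scaling of the response. It is also closed under the conditional convolution $K_x*K'_x$. To see this, let $f_k,f'_l\in\mathcal A$ converge stably to $K,K'$. Then
$$\lim_k\lim_l\mathrm E\big[Ve^{iu(f_k+f'_l)}\big]=\mathrm E\big[V\hat K_X(u)\hat K'_X(u)\big]$$
for bounded $V=V(X)$, where hats denote characteristic functions.

Now write $Q=K*F$. By Fubini's theorem, $F$ and almost every $K_x$ have finite means. Let $f(x)$ be the mean of $K_x$. The average of $N$ conditionally independent draws from $K_X$ gives a law in $\mathcal K$. By the law of large numbers, the law of $(X,f(X))$ is then in $\mathcal K$. Integrating $1\wedge|y-f(x)|$ along an approximating sequence shows that $f\in\overline{\mathcal A}$. Finally, $\mathrm E(Y\mid X)-f(X)$ is constant.

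(b) Let $f_k\in\mathcal A$ converge stably to $K$. The Paley–Zygmund inequality gives $\mathrm P(|f_k|\ge\|f_k\|_2/2)\ge9/(16C_1^4)$. Tightness therefore bounds $\|f_k\|_2$, and hence $\|f_k\|_4$.

By uniform integrability, $\mathrm E(wf_k^j)\to\int w(x)y^j\,dK$ for bounded $w$ and $j=1,2$. Thus $f_k$ converges weakly in $L^2(\mu)$ to the mean $f$ of $K_X$. The sequence $g_k=f_k-f-\mathrm E(f_k-f)$ is weakly null in $\mathcal L$, and for centered $w$,
$$\mathrm E[w\,\mathrm{var}(K_X)]=\lim_k\mathrm E[w(f_k^2-f^2)]=\lim_k\langle B_wg_k,g_k\rangle_{\mathcal L}.$$
If all $B_w$ are compact, this vanishes for all $w$. Then $\mathrm{var}(K_X)$ is constant, and (9) gives the claim.

If some $B_w$ is not compact, the spectral theorem gives an orthonormal sequence $e_k$ with $|\langle B_we_k,e_k\rangle_{\mathcal L}|\ge c>0$. Choose $f_k\in\mathcal A$ with $\|f_k-e_k\|_2\to0$, and let $K$ be a subsequential limit. Then $K*N(0,1)$ is masked and has nonconstant conditional variance.

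(c) Weak limits of Gaussian laws are Gaussian. By Lemma 1, $Y=L+\varepsilon'$, where $(X,L)$ is jointly Gaussian and independent of $\varepsilon'$. The variable $f(X)=\mathrm E(L\mid X)$ is the $L^2$ limit of the affine regressions of $L$ on finitely many coordinates of $X$. Moreover, $L-f(X)$ is independent of $X$. Take $\varepsilon=L-f(X)+\varepsilon'$. □

For Theorem 3 we need three more lemmas. Let $U,U'$ be independent and uniform on $[0,1]$. A sequence $g_k\in\mathcal H$ *generates* $(\kappa,\nu)$ if

- $g_k\to0$ weakly in $\mathcal H$;
- the measures $g_k^2\,dt$ converge weakly to $\nu$;
- the law of $(U,g_k(U))$ converges weakly to $dt\,\kappa_t(dy)$.

Thus $\kappa$ is the Young measure of the sequence, and $\nu$ also records concentrations, as in DiPerna and Majda (1987). The first lemma is of a kind that is standard in that theory.

**Lemma 2** *Every weakly null sequence in $\mathcal H$ has a subsequence that generates an admissible pair. Every admissible pair is generated by some sequence.*

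*Proof* A weakly null sequence is bounded, so both sequences of measures converge along a subsequence. Uniform integrability of $g_k$ shows that almost every $\kappa_t$ is centered. For continuous $\psi\ge0$, Fatou's lemma for weak convergence gives $\int\psi v\,dt\le\lim\int\psi g_k^2\,dt=\int\psi\,d\nu$. This is (4).

Conversely, let $q(t,\cdot)$ be the quantile function of $\kappa_t$, so that $q\in L^2([0,1]^2)$. Partition $[0,1]$ into $k$ equal intervals $I_j$. Let $q_k(t,u)$ be the average of $q(\cdot,u)$ over the interval containing $t$, so that $q_k\to q$ in $L^2$. Put $g_k^o(t)=q_k(t,kt-\lfloor kt\rfloor)$.

The pair $(\lfloor kU\rfloor/k,\,g_k^o(U))$ has the same law as $(\lfloor kU\rfloor/k,\,q_k(U,U'))$, which tends to $(U,q(U,U'))$ in $L^2$. Hence $g^o_k$ generates $(\kappa,v\,dt)$, and the functions $(g_k^o)^2$ are uniformly integrable.

Next put $\nu'=\nu-v\,dt$. Let $g_k^c$ equal $k\,\nu'(I_j)^{1/2}$ on a subinterval of length $k^{-2}$ of each $I_j$, and zero elsewhere. Then $(g_k^c)^2dt\to\nu'$, and the support of $g_k^c$ has measure at most $1/k$. It follows that $g_k^c$ is weakly null and $\int|g_k^og_k^c|\to0$. So $g_k^o+g_k^c$ generates $(\kappa,\nu)$. □

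The continuous part of the next lemma goes back to Rootzén (1980). Conditioning on the jump times is a technique from the theory of discretization errors (Jacod and Protter 2012).

**Lemma 3** *Under C2, if $g_k$ generates an admissible pair $(\kappa,\nu)$, then $\int_0^1g_k\,dX\to\Xi(\kappa,\nu)$ stably with respect to $\mathcal F$.*

*Proof* **Step 1: Reduction to finitely many jumps.** Replace $\sigma$ by $\sigma\wedge N$ and $\chi$ by $\chi1\{\Gamma_{t-}\le N\}$. This changes nothing outside an event whose probability vanishes as $N\to\infty$. So we may assume that $\sigma\le N$ and $|\chi|\le N\gamma$.

Fix $r\in(0,1)$. Let $T_1<\dots<T_J$ be the times of the points of $\mathfrak p$ with $\gamma>r$. With $M_k(t)=\int_0^tg_k\sigma\,dW$,
$$\int_0^1g_k\,dX=\int_0^1g_kb^r\,dt+M_k(1)+\sum_{l\le J}g_k(T_l)\Delta X_{T_l}+\int_0^1\!\!\int_{\gamma\le r}g_k\chi\,d\tilde{\mathfrak p},$$
where $b^r_t=b_t-\int_{r<\gamma\le1}\chi(t,z)\lambda(dz)$. The same decomposition shows that $\int h\,dX$ is well defined for every $h\in\mathcal H$.

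The first term tends to zero a.s., since $b^r\in\mathcal H$ a.s. The last term has second moment at most $N^2\|g_k\|^2\int_{\gamma\le r}\gamma^2d\lambda$. The corresponding part of the series (5) obeys the same bound, with $\nu[0,1]$ in place of $\|g_k\|^2$. Both bounds vanish as $r\to0$, uniformly in $k$.

Put $S=\int\sigma^2d\nu$. Since the jump sizes are $\mathcal F$-measurable, it now suffices to show that, on each event $\{J=j\}$,
$$\big(M_k(1),g_k(T_1),\dots,g_k(T_j)\big)\to\big(S^{1/2}Z,\zeta_{T_1},\dots,\zeta_{T_j}\big)\quad\text{stably}.$$

**Step 2: The Brownian term.** Let $(\mathcal G_t)$ be the filtration $(\mathcal F_t)$ enlarged at time zero by $J,T_1,\dots,T_J$. For each $t$, the $\sigma$-field $\mathcal F_t$, the increments of $W$ after $t$ and the restriction of $\mathfrak p$ to times after $t$ are mutually independent. Hence $W$ is a $(\mathcal G_t)$-Brownian motion (see Jacod and Protter 2012, Sect. 2.1).

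By C2(b) and Fubini's theorem, the discontinuities of $\sigma$ a.s. form a $\nu$-null set. So $[M_k]_1=\int\sigma^2g_k^2\,dt\to S$ a.s.

Fix $u\in\mathbb R$. The martingales $\mathcal E_k=\exp(iuM_k+u^2[M_k]/2)$ are bounded uniformly in $k$, and $d\mathcal E_k=iu\,\mathcal E_kg_k\sigma\,dW$. Let $V$ be bounded and $\mathcal F$-measurable. By the Kunita–Watanabe decomposition, the bracket of $\mathrm E(V\mid\mathcal G_t)$ with $W$ has a density $\psi$ with $\mathrm E\|\psi\|^2<\infty$. Hence
$$\mathrm E[V(\mathcal E_k(1)-1)\mid\mathcal G_0]=iu\,\mathrm E\Big[\int_0^1\mathcal E_kg_k\sigma\psi\,dt\,\Big|\,\mathcal G_0\Big]=iu\,\mathrm E\big[\mathcal E_k(1)\langle g_k,\sigma\psi\rangle\mid\mathcal G_0\big].$$
The second equality uses the martingale property of $\mathcal E_k$. Now $\langle g_k,\sigma\psi\rangle\to0$ a.s., and it is dominated by a multiple of $\|\psi\|$. So the display tends to zero in $L^1$. Replacing $V$ by $Ve^{-u^2S/2}$ and using $[M_k]_1\to S$, we obtain
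$$\mathrm E[Ve^{iuM_k(1)}\mid\mathcal G_0]\to\mathrm E[Ve^{-u^2S/2}\mid\mathcal G_0]\quad\text{in }L^1 .$$

**Step 3: The jump terms.** The variable $\Pi_k=1\{J=j\}\prod_{l\le j}e^{iu_lg_k(T_l)}$ is bounded and $\mathcal G_0$-measurable. By Step 2,
$$\mathrm E[Ve^{iuM_k(1)}\Pi_k]=\mathrm E[Ve^{-u^2S/2}\Pi_k]+o(1).$$
On $\{J=j\}$ the vector $(T_1,\dots,T_j)$ has a Lebesgue density. The last expectation therefore equals $\int\Psi(t)\prod_le^{iu_lg_k(t_l)}\,dt$ for some $\Psi\in L^1([0,1]^j)$ that does not depend on $k$.

This integral tends to $\int\Psi(t)\prod_l\hat\kappa_{t_l}(u_l)\,dt$. For product functions $\Psi$, this follows from the weak convergence of $(U,g_k(U))$, which is stable because the first marginal is fixed. It extends to all $\Psi$ by density. The limit equals
$$\mathrm E\Big[Ve^{-u^2S/2}1\{J=j\}\prod_{l\le j}\hat\kappa_{T_l}(u_l)\Big],$$
as required. □

For $\theta=(a,h)\in\mathbb R\times\mathcal H$, put $\Lambda(\theta)=aX_0+\int_0^1h\,dX$. A sequence tending to zero in norm generates $(\delta_0,0)$, so Lemma 3 shows that $\Lambda$ is continuous in probability. Integration by parts gives

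$$\langle X,\beta\rangle=\Lambda(h(0),h),\qquad h(t)=\int_t^1\beta(s)\,ds. \tag{10}$$

The pairs $(h(0),h)$ in (10) are dense in $\mathbb R\times\mathcal H$. Hence every $\Lambda(\theta)$ belongs to $\overline{\mathcal A}$. Let $\mathcal D$ be the closed subspace of those $\theta$ for which $\Lambda(\theta)$ is a.s. constant.

**Lemma 4** *Assume C2, and let $\theta_k\in\mathcal D^\perp$ and $c_k\in\mathbb R$. If $c_k+\Lambda(\theta_k)\to0$ in probability, then $\theta_k\to0$. If $c_k+\Lambda(\theta_k)$ is tight, then $\theta_k$ is bounded.*

*Proof* Suppose the first claim fails. After passing to a subsequence and rescaling, we may assume $\|\theta_k\|=1$. By Lemma 2 we may also assume that $\theta_k=(a_k,h+g_k)$, where $a_k\to a$ and $g_k$ generates an admissible pair $(\kappa,\nu)$. Then $(a,h)\in\mathcal D^\perp$ and
$$a^2+\|h\|^2+\nu[0,1]=1 .$$
By Lemma 3, $\Lambda(\theta_k)$ converges in law to $\Lambda(a,h)+\Xi(\kappa,\nu)$, which must be constant. Conditioning on $\mathcal F$ gives $\int\sigma^2d\nu=0$ a.s. By C2(b), $\nu=0$, and then $\Xi=0$ by (4). So $(a,h)\in\mathcal D\cap\mathcal D^\perp=\{0\}$, a contradiction.

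For the second claim, suppose $\|\theta_k\|\to\infty$ along a subsequence. Dividing by $\|\theta_k\|$ contradicts the first claim. □

**Proof of Theorem 3** Given $a,h$ and an admissible pair, take a generating sequence $g_k$. The laws of $(X,\Lambda(a,h+g_k))$ lie in $\mathcal K$. By Lemma 3 they converge to the law of $(X,\Lambda(a,h)+\Xi(\kappa,\nu))$. By (9), every law (6) lies in $\overline{\mathcal P_0(\mu)}$.

Conversely, let $K\in\mathcal K$ be the limit of the laws of $(X,f_k(X))$ with $f_k\in\mathcal A$. By (10), we can write $f_k(X)=c_k+\Lambda(\theta_k)$ with $\theta_k\in\mathcal D^\perp$. By Lemma 4, $\theta_k$ is bounded.

Along a subsequence, $\theta_k=(a_k,h+g_k)$, where $a_k\to a$ and $g_k$ generates an admissible pair. Then $\Lambda(\theta_k)\to\Lambda(a,h)+\Xi(\kappa,\nu)$ stably. In particular $c_k$ is bounded, and we may assume that it converges. Its limit can be absorbed in $\varepsilon$, so (9) gives (6). The last assertion follows from Theorem 1. □

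**Proof of Corollary 1** The process $X$ has no fixed jump times. If $[X]$ is deterministic, then $X$ is therefore continuous and $\sigma$ is deterministic. Hence $\Xi$ is independent of $X$.

Conversely, suppose $[X]_{t_0}$ is random. Take $\kappa_t=N(0,1)$ for $t\le t_0$ and $\kappa_t=\delta_0$ otherwise, and let $\nu$ be Lebesgue measure on $[0,t_0]$. Theorem 3 shows that the law $Y\mid X\sim N(0,1+[X]_{t_0})$ is masked. □

**Proof of Corollary 2** We first show that $\mathcal D=\mathbb R\times\{0\}$ for each member of the family. Suppose $\int h\,dX$ is constant with $h\neq0$, and let $t^*$ be the right end of the essential support of $h$. For $t<t^*$, the variable $\int_t^{t^*}h\,dX$ is $\mathcal F_t$-measurable, and so it is orthogonal to $\int_t^{t^*}h\sigma\,dW$. Hence, with $c=\inf_t\mathrm E\sigma_t^2$,
$$c\int_t^{t^*}h^2\le\Big\|\int_t^{t^*}h\sigma\,dW\Big\|_2^2\le\Big\|\int_t^{t^*}hb\,ds\Big\|_2^2\le C(t^*-t)\int_t^{t^*}h^2 .$$
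This fails for $t$ near $t^*$.

Now let $Q$ lie in the closure of the union. By Lemma 1 and (10), $Q=K*F$, where $K$ is the limit in law of $(X^k,\,c_k+\int h_k\,dX^k)$. By compactness we may assume that the triple of $X^k$ converges to that of a member $X$, with law $\mu$. Then $X^k\to X$ in probability in $\mathcal H$, and
$$\Big\|\int h_k\,d(X^k-X)\Big\|_2=o(\|h_k\|).$$
If $\|h_k\|\to\infty$ along a subsequence, then $(c_k+\int h_k\,dX)/\|h_k\|\to0$ in probability, contrary to Lemma 4. So $h_k$ is bounded, and we can replace $X^k$ by $X$ without changing the limit. Thus $Q\in\overline{\mathcal P_0(\mu)}$. The reverse inclusion is immediate. □

**Proof of Corollary 3** By (8), the map $h\mapsto\mathrm E_{P_h}\phi_n$ is continuous. The closed sets
$$\{h:\ \mathrm E_{P_h}\phi_n\le\alpha'\text{ for all }n\ge N\},\qquad N\ge1,$$
cover $\mathcal H$. By Baire's theorem one of them contains a ball, with center $h_0$ and radius $r>0$. We may take $h_0$ smooth with $h_0(0)=h_0(1)=0$.

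Let $0<\eta<r^2$, and let $g_k$ generate $(N(0,\eta),\eta\,dt)$. Since $\|g_k\|^2\to\eta$, the point $h_0+g_k$ eventually lies in the ball. Lemma 3 and (8) give $\mathrm E_{Q_{\beta,\eta}}\phi_n\le\alpha'$ for all $n\ge N$, with $\beta=-h_0'$. □

**Proof of Theorem 4** Write $R=R_n$ and $\eta=\eta_n$. Constants $C$ depend only on $\mu,\tau,\beta_0,M$. The lower bound randomizes the slope, a standard device in dense regression problems (see Ingster et al. 2010). The upper bound adapts the U-statistic method for quadratic functionals (Bickel and Ritov 1988; Laurent 1996).

**Step 1: Moment bounds.** The Minkowski and Burkholder–Davis–Gundy inequalities give $\|\Lambda(\theta)\|_4\le C\|\theta\|$. Lemma 4 gives $\mathrm{var}\,\Lambda(\theta)\ge\|\theta\|^2/C$ on $\mathcal D^\perp$. Together these yield

$$\|f\|_4\le C\|f\|_2\qquad\text{for all }f=c+\Lambda(\theta). \tag{11}$$

**Step 2: A Gram matrix.** For $k\ge2$ and $1\le j<k$, let
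$$h_j(t)=\cos\{\pi(kt-j)/2\}\,1\{|kt-j|\le1\},\qquad\xi_j=\int h_j\,dX=-\langle X,h_j'\rangle .$$
At each point at most two of these functions are nonzero. We have $\sum_jh_j^2\le1$, with equality on $[1/k,1-1/k]$. For $e\in\mathbb R^{k-1}$,
$$\Big\|\sum e_jh_j\Big\|^2\le\frac{2|e|^2}{k},\qquad\Big\|\sum e_jh'_j\Big\|^2\le\frac{\pi^2k|e|^2}{2}.$$
By Step 1, the matrix $\mathrm E\xi\xi^\top$ has operator norm at most $C/k$. So for an independent copy $\xi'$,
$$\mathrm E(\xi^\top\xi')^2=\|\mathrm E\xi\xi^\top\|_F^2\le C/k,$$
where $\|\cdot\|_F$ is the Frobenius norm.

Next write $\xi_j=N_j+D_j$, with $N_j=\int h_j\sigma\,dW$ and $D_j=\int h_jb\,dt$. Then $\|N_j\|_4\le Ck^{-1/2}$ and $\|D_j\|_4\le C/k$. We bound three differences.

- By Hölder's inequality, $\|\sum_j(\xi_j^2-N_j^2)\|_2\le Ck^{-1/2}$.
- For $j$ of a given parity, the variables $N_j^2-\int h_j^2\sigma^2dt$ are martingale differences of $L^2$ norm at most $C/k$. So their sum over all $j$ has norm at most $Ck^{-1/2}$.
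- The two end intervals give $\|\int(1-\sum_jh_j^2)\sigma^2dt\|_2\le C/k$.

Hence $\mathrm E(|\xi|^2-[X]_1)^2\le C/k$.

Let $G$ be the $n\times n$ Gram matrix of the vectors $\xi$ of the $n$ curves. Let $\Delta$ be the diagonal matrix of their quadratic variations. We have shown that

$$\mathrm E\|G-\Delta\|_F^2\le Cn^2/k. \tag{12}$$

**Step 3: Proof of (a).** Consider two normal laws with equal means and covariance matrices $\Sigma_1,\Sigma_2\ge\tau^2I$. Their symmetrized Kullback–Leibler divergence is
$$\tfrac12\mathrm{tr}\{\Sigma_1^{-1}(\Sigma_1-\Sigma_2)\Sigma_2^{-1}(\Sigma_1-\Sigma_2)\}.$$
By Pinsker's inequality, their total variation distance is at most $\|\Sigma_1-\Sigma_2\|_F/(2\tau^2)$. We apply this conditionally on the curves.

If $R\le n^{3/4}$, then $\rho_n\le2n^{-1/2}$. Comparison with the null law $Q_{\beta_0,0}$ bounds the power by $\alpha+C\eta\sqrt n\le\alpha+C\eta/\rho_n$.

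If $R>n^{3/4}$, then $\rho_n\le2(R/n^2)^{2/5}$. Put $k=\lfloor R/(2\pi\sqrt\eta)\rfloor$, which tends to infinity along such $n$. Draw $e\sim N(0,I_{k-1})$, and consider the null law with $N(0,\tau^2)$ errors and slope
$$\beta_e=\beta_0-\sqrt\eta\sum_je_jh_j'.$$
By Chebyshev's inequality, $|e|^2\le2k$ with probability at least $1-2/k$. On this event $\|\beta_e-\beta_0\|\le\pi k\sqrt\eta\le R/2$ and $\|\sum e_jh_j\|\le2$. For large $M$, the law then belongs to $\mathcal P_0(\mu;R,M)$.

After averaging over $e$, the responses are conditionally normal with covariance $\tau^2I+\eta G$. Under $Q_{\beta_0,\eta}$ they have the same conditional mean and covariance $\tau^2I+\eta\Delta$. By (12), the power is at most
$$\alpha+\frac2k+\frac{C\eta n}{\sqrt k}\le\alpha+\frac2k+\frac{Cn\eta^{5/4}}{R^{1/2}}\le\alpha+\frac2k+C\Big(\frac{\eta}{\rho_n}\Big)^{5/4}.$$

**Step 4: Proof of (b).** Let $w$ be the centered indicator of the event $[X]_1>\mathrm E[X]_1$. Then $|w|\le1$ and $c_0=\mathrm E(w[X]_1)>0$. The functional $\vartheta=\mathrm E[w\,\mathrm{var}(Y\mid X)]$ vanishes under the null hypothesis and equals $c_0\eta$ under $Q_{\beta_0,\eta}$.

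Put $k=\lceil(nR^2)^{2/5}\rceil$. Let the vector $p=p(X)$ list an $L^2(\mu)$-orthonormal basis of the span of $1,X_0,X_{1/k},\dots,X_1$. The matrix $A=\mathrm E(wpp^\top)$ has operator norm at most one. With subscripts $i,j$ referring to observations, define

$$U_n=\frac1n\sum_iw_iY_i^2+\frac1{n(n-1)}\sum_{i\ne j}Y_iY_j\,p_i^\top(A-2w_iI)\,p_j . \tag{13}$$

The following bounds hold whenever $\mathrm EY^4\le M$ and $\mathrm E(Y\mid X)=c+\langle X,\beta\rangle$ with $\|\beta\|\le R$. For large $M$, this covers both hypotheses.

For the bias, let $f=p^\top\mathrm E(Yp)$ be the projection of $Y$ on the span. Expanding the square gives
$$\mathrm EU_n=\mathrm E[w(Y-f)^2]=\vartheta+\mathrm E\big[w\{\mathrm E(Y\mid X)-f\}^2\big].$$
Let $h$ be as in (10), and let $\bar h$ be the step function of its averages over the $k$ cells. Then $c+\Lambda(h(0),\bar h)$ lies in the span, and $\|h-\bar h\|\le R/k$ by Poincaré's inequality. Thus $|\mathrm EU_n-\vartheta|\le CR^2/k^2$.

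For the variance, write the second kernel in (13) as $\tilde z_i^\top z_j$, with $z=Yp$ and $\tilde z=Y(A-2wI)p$. By (11) and the Cauchy–Schwarz inequality, $\Sigma=\mathrm Ezz^\top$ and $\tilde\Sigma=\mathrm E\tilde z\tilde z^\top$ have operator norms at most $C$. Consequently, the conditional expectations of the kernel given either argument have second moments at most $C$. The kernel itself has second moment $\mathrm{tr}(\Sigma\tilde\Sigma)\le Ck$. Hoeffding's variance formula gives
$$\mathrm{var}(U_n)\le C\Big(\frac1n+\frac k{n^2}\Big).$$

By the choice of $k$, we obtain $\mathrm E(U_n-\vartheta)^2\le C_0^2\rho_n^2$ for a constant $C_0$. Reject when $U_n>C_0\rho_n/\sqrt\alpha$. By Markov's inequality this test has level $\alpha$, and its power tends to one when $\eta/\rho_n\to\infty$. □
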